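# The Limits of t-SNE for Visualizing Clusters of Unequal Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimension, a point of a diffuse cluster can be closer to every point of a tight cluster than to any point of its own. Arora, Hu and Kothari proved that t-SNE with early exaggeration nevertheless displays the inner one of two concentric Gaussians. Their theorem says nothing about the outer one.

We determine how far this guarantee can be improved. With their rule for choosing bandwidths, a *full* visualization is achievable when the ratio of standard deviations exceeds $\sqrt5$. Below $\sqrt5$ it is impossible, at every bandwidth scale and every iteration of the early exaggeration regime. With standard perplexity calibration it is impossible at every ratio and every perplexity. More generally, we find the sharp threshold on the distance between the means. Under perplexity calibration, any constant mismatch of variances raises the required separation from $\tilde O(d^{1/4})$ to $\Theta(d^{1/2})$.

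We also show that the obstruction can be confined to a vanishing fraction of the points. At perplexity $n^{0.9}$, t-SNE displays every component of a mixture of any fixed number of concentric Gaussians, up to a $d^{-\Omega(1)}$ fraction of errors.

## 1 Introduction

The t-SNE algorithm (van der Maaten and Hinton, 2008) is routinely used to look for clusters in high-dimensional data, and real clusters seldom have equal spread. Existing proofs that it displays all the clusters assume that points draw their neighbors mainly from their own cluster. A small difference in variance can violate this assumption.

Arora, Hu and Kothari (2018), henceforth AHK, proved two guarantees for Gaussian mixtures in $\mathbb R^d$. For equal variances and mean separation $\tilde\Omega(d^{1/4})$, all clusters are displayed. For two concentric Gaussians whose standard deviations have ratio between $1.5$ and $10$, the inner cluster is displayed. We ask whether the weaker conclusion in the second case is a limitation of the analysis or of the algorithm.

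**Visualization.** We use the criterion of AHK. Let $\mathcal C_1,\dots,\mathcal C_k$ be the ground-truth partition of $[n]$.

**Definition 1.1.** *Points $y_1,\dots,y_n\in\mathbb R^2$ form a $(1-\epsilon)$-visualization if $[n]$ has a partition $\mathcal P_1,\dots,\mathcal P_k,\mathcal P_{\rm err}$ such that:*

1. *$|\mathcal P_{\rm err}|\le\epsilon n$ and $|\mathcal P_\ell\triangle\mathcal C_\ell|\le\epsilon|\mathcal C_\ell|$ for all $\ell$;*
2. *$\|y_i-y_{i'}\|\le\frac12\|y_i-y_j\|$ whenever $i,i'\in\mathcal P_\ell$ and $j\notin\mathcal P_\ell\cup\mathcal P_{\rm err}$.*

*The visualization is* full *if $\epsilon=0$.*

**Bandwidth Rules.** The algorithm gives each data point $x_i$ a distribution $p_{j|i}\propto\exp(-\|x_i-x_j\|^2/2\tau_i^2)$ over $j\ne i$. We consider three ways of choosing $\tau_i$, each with one free parameter.

- The *nearest-neighbor rule*, used by AHK, sets $2\tau_i^2=\kappa^{-1}\min_{j\ne i}\|x_i-x_j\|^2$, where $\kappa>0$.
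- The *uniform rule* sets $2\tau_i^2=d/\kappa$.
- The *perplexity rule*, used in practice, makes the entropy of $p_{\cdot|i}$ equal to $\log N$, where $1<N<n-1$.

### 1.1 Our Results

Let $\mathcal G(r,\delta)$ be the model with $n/2$ independent points from each of $\mathcal N(m_1,I)$ and $\mathcal N(m_2,rI)$, where $\|m_1-m_2\|^2=\delta d$. These form $\mathcal C_1$ and $\mathcal C_2$. Here $r>1$ is a constant and $\delta=\delta(d)\ge0$ is bounded. Define $\delta^*(r)$ as follows.

| Rule | $\delta^*(r)$ |
|---|---|
| nearest-neighbor | $2\sqrt{3r+1}-r-3$ |
| uniform | $(r-1)/2$ |
| perplexity | $r-1$ |

**Theorem 1.2** (Informal, see Theorem 3.1). *If $\delta>\delta^*(r)$, then t-SNE with suitable parameters fully visualizes $\mathcal G(r,\delta)$ in $O(\log n)$ iterations. If $\delta<\delta^*(r)$, then for every $\kappa$ or $N$, no iterate in the early exaggeration regime is a full visualization.*

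This has three consequences for the results of AHK.

1. The nearest-neighbor threshold is positive for $1<r<5$ and negative for $r>5$. So their partial visualization of concentric Gaussians can be upgraded to a full one above standard deviation ratio $\sqrt5$, and cannot be upgraded below it.
2. Their well-separation condition holds for $\mathcal G(r,\delta)$ when $\delta>r-1$ and fails when $\delta<r-1$. On this family it is sharp for the perplexity rule, including the constant, and it is not sharp for their own rule.
3. The equal-radius hypothesis in their mixture result cannot be dropped. For $r=1.01$, all three rules need separation $\Omega(\sqrt d)$.

The lower bound is specific to the algorithm. Thresholding each point's average squared distance to the others recovers the clusters exactly.

Our second theorem shows that allowing a few errors changes the answer.

**Theorem 1.3** (Informal, see Theorem 4.1). *For any fixed number of concentric spherical Gaussians with distinct variances, t-SNE with perplexity $n^{0.9}$ outputs a $(1-d^{-\Omega(1)})$-visualization.*

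Here the neighbors of every point lie in the innermost cluster. The clusters separate because points of different variance choose their neighbors from different thin shells of that cluster.

**Proof Technique.** At wide bandwidths the affinities are nearly constant on blocks. The threshold then comes from comparing the contraction rate of the diffuse cluster with the rate at which the two centroids approach each other.

The main difficulty is the lower bound at narrow bandwidths, where degrees are unbounded and there need not be a spectral gap. We show that a full visualization would have to move at relative speed at least $1.09$, while after a burn-in the iterates move at relative speed at most $1.08$. The key step is a monotonicity formula for the nonlinear update, which prevents linearization errors from accumulating.

### 1.2 Related Work

Linderman and Steinerberger (2019) proved that clusters shrink under early exaggeration. Cai and Ma (2022) related this phase to power iteration. Their clustering guarantees, including one for nested spheres, need nearly block-diagonal affinities. Li and Mossel (2026) note the absence of a guarantee for the outer Gaussian, and bound the t-SNE loss from below on a related deterministic example. Bergam, Snoeck and Verma (2025) show that one inserted central point can hide clusters. We know of no earlier threshold for t-SNE on Gaussians of unequal variance.

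The asymmetry of nearest neighbors under unequal variances is well known (Hall et al., 2005), and Chen and Lin (2023) design a clustering method around it. Radovanović et al. (2010) observed that points near the mean become *hubs*, that is, neighbors of many points.

Several of our tools have precedents. Our block contraction rates are, up to normalization, the shrinkage parameters of AHK. Comparing Laplacian eigenvalues with degrees goes back to von Luxburg et al. (2008). Our monotonicity formula is in the spirit of Dirichlet quotient arguments for parabolic equations (Foias and Saut, 1984). Appendix B uses the path method of Diaconis and Stroock (1991).

## 2 Preliminaries and Notation

We let $d\to\infty$ with $n=d^{\Theta(1)}$. "With high probability" means with probability $1-o(1)$. We write $\pi(i)$ for the cluster of $i$. An embedding is a matrix $y\in\mathbb R^{n\times2}$, with the Frobenius norm and inner product. For two equal clusters, $s$ is the vector equal to $1$ on $\mathcal C_1$ and $-1$ on $\mathcal C_2$, and $\hat s=s/\sqrt n$.

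**The t-SNE Algorithm.** Put
$$W_{ij}=p_{j|i}+p_{i|j},\qquad p_{ij}=\frac{W_{ij}}{2n},\qquad w_{ij}=\frac1{1+\|y_i-y_j\|^2},\qquad Z=\sum_{i\ne j}w_{ij}.$$
As in AHK, the initial points are independent and uniform on $[-0.01,0.01]^2$, and $y^{t+1}=\Phi(y^t)$ for $t<T$, where
$$\Phi(y)_i=y_i+h\sum_{j\ne i}(\alpha p_{ij}-w_{ij}/Z)\,w_{ij}\,(y_j-y_i).$$
The centroid is conserved, and we translate it to the origin. The *early exaggeration regime* is
$$\alpha\to\infty,\qquad \alpha h\max_i\sum_jp_{ij}\le0.01,\qquad hT=o(n).\tag{E}$$
It includes the parameter choices in Theorems 3.1 and 4.1 of AHK. It puts no bound on the effective running time $\alpha hT/n$. Parameters may depend on the data, but not on the initialization.

**Basic Estimates.** Let $\eta=\alpha h/2n$. Let $L$ and $L_y$ be the graph Laplacians with weights $W_{ij}$ and $W_{ij}w_{ij}$, and write $L_t=L_{y^t}$. Thus
$$\langle f,Lf\rangle=\sum_{i\ne j}p_{j|i}\|f_i-f_j\|^2.$$
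The average degree of $W$ is $2$, so (E) gives $\eta\le0.005$, $\eta\|L\|\le0.02$ and $h/n=o(\eta)$. Define
$$F(y)=\sum_{i<j}W_{ij}\log(1+\|y_i-y_j\|^2).$$
Then $\nabla F(y)=2L_yy$, and $\Phi(y)=y-\eta L_yy+z(y)$, where $z=-\frac h4\nabla\log Z$ is the repulsion.

Suppose $y$ has diameter $\rho\le0.03$. Since $Z=\Theta(n^2)$, $\|\nabla Z\|^2=O(n^3)$ and $\|\nabla^2Z\|=O(n)$, we have
$$\|z(y)_i\|=O(h/n)\rho,\qquad \|z(y)\|=O(h/n)\|y\|,\qquad\|\nabla z(y)\|=O(h/n).$$
The derivative of $u\mapsto u/(1+\|u\|^2)$ has eigenvalues in $[1-3\|u\|^2,1]$. Hence, with $H_y=\frac12\nabla^2F(y)$,
$$0\preceq L-L_y\preceq\rho^2L_y,\qquad(1-3\rho^2)L\preceq H_y\preceq L,\qquad\nabla\Phi=I-\eta H_y+O(h/n).\tag1$$

The matrix $I-\eta L_t$ is stochastic, so the diameter $\rho_t$ of $y^t$ grows by a factor at most $1+O(h/n)$ per step. Therefore $\rho_t\le0.03$ throughout the run. Also $y^t$ is a $(1+o(1))$-Lipschitz function of the initialization, and almost surely $y^t\ne0$.

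We use the Poincaré inequality on the initialization cube in the form $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.

**Lemma 2.1.** *Under (E), the following hold over the initialization.*

*(a) For every fixed unit $u$ and $t\le T$, $\mathbb E\langle u,y^t\rangle^2=O(1)$.*

*(b) For a fixed orthogonal projection $\Pi$ of rank at least $n/2-o(n)$, with high probability $\|y^0\|=\Theta(\sqrt n)$ and $\|\Pi y^0\|\ge0.7\|y^0\|$.*

*(c) With high probability $\|\hat s^\top y^t\|\le n^{0.4}$ for all $t\le T$ with $\eta t\le\log n$.*

*Proof.* The map $\Phi$ is odd, so $\langle u,y^t\rangle$ has mean zero, and the Poincaré inequality gives (a).

Both norms in (b) have variance $O(1)$. For a constant $c_0>0$ we have $\mathbb E\|y^0\|^2=c_0(n-1)$ and $\mathbb E\|\Pi y^0\|^2\ge c_0(\operatorname{rank}\Pi-1)$. This gives (b).

For (c), note that $\hat s^\top L\hat s\le4$ and $\langle y^t,Ly^t\rangle\le n$. So one step changes $\hat s^\top y^t$ by $O(\eta\sqrt n)$. Apply (a), Chebyshev's inequality and a union bound at the multiples of $\max\{1,\lfloor n^{-0.2}/\eta\rfloor\}$. There are $O(n^{0.2}\log n)$ such times in the range. □

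## 3 The Threshold for Full Visualization

**Theorem 3.1.** *Fix $r>1$, $c>0$ and one of the three bandwidth rules. Draw the data from $\mathcal G(r,\delta)$.*

*(a) If $\delta\ge\delta^*(r)+c$, there is a choice of $\kappa$ or $N$ such that, with $h=1$, $\alpha=n/200$ and some $T=\Theta(\log n)$, the output is a full visualization with high probability.*

*(b) If $\delta\le\delta^*(r)-c$, then for every choice of $\kappa=\kappa(d)$ or $N=N(d)$, and all parameters satisfying (E), with high probability none of $y^0,\dots,y^T$ is a full visualization.*

The proof distinguishes two kinds of affinities. Let $\gamma=\sqrt{(\log n)/d}+1/n$.

**Definition 3.2.** *Let $0<\theta_1\le1$ and $|\theta_2|\le\theta_1$. The affinities are* $(\theta_1,\theta_2)$-biased *if*
$$(n-1)p_{j|i}=1+\theta_{\pi(i)}s_j+O(\gamma\theta_1)\qquad\text{for all }i\ne j.$$
*They are* one-sided *if $\sum_i\sum_{j\in\mathcal C_2}p_{j|i}=o(n)$.*

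**Lemma 3.3.** *With high probability the data have the following properties. In case (a) of Theorem 3.1, some $\kappa$ or $N$ gives biased affinities with $\theta_1\le1/2$ and $\theta_1-3\theta_2=\Omega(1)$. In case (b), every sequence of choices has a subsequence along which the affinities are one-sided, or are biased with $3\theta_2-\theta_1=\Omega(\theta_1)$.*

**Lemma 3.4.** *For biased affinities with $\theta_1\le1/2$ and $\theta_1-3\theta_2=\Omega(1)$, the conclusion of Theorem 3.1(a) holds.*

**Lemma 3.5.** *For biased affinities with $3\theta_2-\theta_1=\Omega(\theta_1)$, under (E), with high probability no iterate is a full visualization.*

**Lemma 3.6.** *For one-sided affinities, under (E), with high probability no iterate is a full visualization.*

*Proof of Theorem 3.1.* Part (a) follows from Lemmas 3.3 and 3.4. If (b) failed, the probability of a full visualization would stay bounded away from zero along a sequence of data sets satisfying Lemma 3.3. Passing to the subsequence given by that lemma contradicts Lemma 3.5 or Lemma 3.6. □

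**Remark.** Lemma 3.6 uses nothing about Gaussians. It applies to any data with two equal clusters, one of which is rarely chosen as a neighbor.

We prove Lemma 3.3 in Appendix A.

### 3.1 Proof of Lemma 3.6

We first show that a full visualization must move fast.

**Lemma 3.7.** *Let $y\ne0$ be a centered full visualization of two equal clusters. Then $\|\hat s^\top y\|^2\ge0.6\|y\|^2$. If also the affinities are one-sided and $y$ has diameter at most $0.03$, then $\|L_yy\|\ge1.09\|y\|$ for large $n$.*

*Proof.* Let $\mu$ and $-\mu$ be the two centroids. Let $V_\ell$ be the mean squared distance of cluster $\ell$ from its centroid. For $i\in\mathcal C_1$, average the inequality $4\|y_i-y_{i'}\|^2\le\|y_i-y_j\|^2$ over $i'\in\mathcal C_1$ and $j\in\mathcal C_2$. This gives
$$3\|y_i\|^2+3\|\mu\|^2+4V_1-V_2\le10\langle y_i,\mu\rangle.\tag2$$
Averaging over $i$ gives $7V_1\le4\|\mu\|^2+V_2$, and symmetrically $7V_2\le4\|\mu\|^2+V_1$. In particular $\mu\ne0$. Measure lengths in units of $\|\mu\|$. Then $V_1,V_2\le2/3$ and
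$$\frac{\|y\|^2}n=1+\frac{V_1+V_2}2\le\frac{9+4V_1}7\le\frac53.$$
Since $\hat s^\top y=\sqrt n\,\mu$, the first claim follows.

By (2), every $i\in\mathcal C_1$ has $\|y_i\|\le10/3$ and $\langle y_i,\mu\rangle\ge\xi:=(17+27V_1)/70$. Symmetrically, every $i\in\mathcal C_2$ has $\|y_i\|\le10/3$ and $\langle y_i,\mu\rangle<0$. Using $w_{ij}\ge0.999$ and one-sidedness,
$$\langle\hat s^\top L_yy,\mu\rangle\ge\frac{2\cdot0.999}{\sqrt n}\sum_{i\in\mathcal C_2}\sum_{j\in\mathcal C_1}p_{j|i}\big(\xi-\langle y_i,\mu\rangle\big)=0.999\sqrt n\,(1+\xi-o(1)).$$
Finally, $(1+\xi)^2\ge1.2(9+4V_1)/7\ge1.2\|y\|^2/n$, and $0.999\sqrt{1.2}>1.094$. □

Next we control the iterates. Define
$$R(y)=\frac{\langle y,L_yy\rangle}{\|y\|^2},\qquad Q(y)=\sum_i\|y_i\|^4,\qquad\Psi(y)=\frac{F(y)+20Q(y)}{\|y\|^2}.$$
Write $R_t=R(y^t)$. Let $t_0$ be the first time with $R_t<1.03$, or $T$ if there is none.

**Lemma 3.8** (The contraction slows down). *For one-sided affinities, with high probability $\sum_{t<t_0}\eta R_t\le100$.*

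**Lemma 3.9** (Monotonicity). *If $\Psi(y^t)\le1.2$, then $\Psi(y^{t+1})\le\max\{\Psi(y^t),0.6\}+O(h/n)$. Consequently, if $R_{t_0}<1.03$, then $R_t\le1.05$ for all $t_0\le t\le T$.*

**Lemma 3.10** (Speed bound). *If $R_t\le1.05$ for $t_0\le t\le T$, then $\|L_ty^t\|\le1.08\|y^t\|$ for $t_0+\lceil100/\eta\rceil\le t\le T$.*

*Proof of Lemma 3.6.* Let $t_1=t_0+\lceil100/\eta\rceil$. For $t\ge t_1$, Lemmas 3.7, 3.9 and 3.10 exclude a full visualization.

For $t<t_1$, Lemmas 3.8 and 3.9 give $\eta t=O(1)$ and $\sum_{t'<t}\eta R_{t'}=O(1)$. Since
$$\|y^{t+1}\|^2\ge(1-2\eta R_t-o(\eta))\|y^t\|^2\tag3$$
and $\eta R_t\le0.02$, we get $\|y^t\|=\Omega(\sqrt n)$. Now Lemma 2.1(c) and the first claim of Lemma 3.7 exclude a full visualization. □

*Proof of Lemma 3.8.* If $f\in\mathbb R^n$ is supported on $\mathcal C_2$, then
$$\langle f,Lf\rangle\le\sum_{i\in\mathcal C_2}f_i^2\Big(1+2\sum_jp_{i|j}+2\sum_{j\in\mathcal C_2}p_{j|i}\Big).$$
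By one-sidedness, the bracket is at most $1.001$ for all but $o(n)$ indices. So the projection $\Pi$ onto the eigenvectors of $L$ with eigenvalue at most $1.001$ has rank at least $n/2-o(n)$. Put $\varphi_t=\|\Pi y^t\|/\|y^t\|$. With high probability $\varphi_0\ge0.7$.

Suppose $\varphi_t\ge1/2$ and $R_t\ge1.03$. By (1) and Cauchy–Schwarz,
$$\|\Pi(L-L_t)y^t\|\le0.0009\sqrt{1.001R_t}\,\|y^t\|.$$
Therefore
$$\|\Pi y^{t+1}\|\ge(1-1.001\eta)\|\Pi y^t\|-0.001\eta R_t\|y^t\|\ge(1-0.975\eta R_t)\|\Pi y^t\|.$$
On the other hand, $(I-\eta L_t)^2\preceq I-1.98\eta L_t$, so $\|y^{t+1}\|\le(1-0.989\eta R_t)\|y^t\|$. Hence $\varphi_{t+1}\ge(1+0.01\eta R_t)\varphi_t$. By induction this holds for all $t<t_0$, and the lemma follows from $\varphi_{t_0}\le1$. □

*Proof of Lemma 3.9.* Write $y=y^t$, $R=R_t$, $Q=Q(y)$ and $\Gamma=F(y)-\langle y,L_yy\rangle$. For $u\ge0$ we have $0\le\log(1+u)-\frac u{1+u}\le\frac{u^2}{2(1+u)}$. Hence
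$$0\le\Gamma\le\tfrac12\sum_{i<j}W_{ij}w_{ij}\|y_i-y_j\|^4,\qquad R\le\Psi(y)\le1.0005R+0.018.\tag4$$
The second assertion of the lemma follows from the first, from (4), and from $hT=o(n)$.

To prove the first, suppose for now that $1/2\le R\le1.2$. Put $e=L_yy-Ry$, which is orthogonal to $y$, and put $a=1-\eta R$. The attractive part of the step is
$$y'=(I-\eta L_y)y=ay-\eta e,$$
and $q:=\|y'\|^2/\|y\|^2$ lies in $[a^2,1]$.

By concavity of the logarithm, $F(y')\le\Gamma+\langle y',L_yy'\rangle$. Also
$$\langle y',(L_y-R)y'\rangle=-2a\eta\|e\|^2+\eta^2\langle e,(L_y-R)e\rangle\le-1.9\eta\|e\|^2.$$
Since $1-q\le2.4\eta$, it follows that
$$F(y')-qF(y)\le2.4\eta\Gamma-1.9\eta\|e\|^2.\tag5$$

We bound $Q(y')$ in two ways. First, $y'_i$ is a convex combination of $y_i$ and the midpoints $(y_i+y_j)/2$, where the midpoints have weights $2\eta W_{ij}w_{ij}$. Moreover
$$\|y_i\|^4+\|y_j\|^4-2\|(y_i+y_j)/2\|^4\ge\|y_i-y_j\|^4/8.$$
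Jensen's inequality and (4) give
$$Q(y')\le Q-\eta\Gamma/2.\tag6$$
Second, both $ay_i$ and $y_i'$ have norm at most $0.03$. Taylor expansion around $ay_i$ and Cauchy–Schwarz give
$$Q(y')\le a^4Q+0.12\eta\sqrt Q\,\|e\|+0.006\eta^2\|e\|^2.\tag7$$

Combine (6) and (7) with weights $1/4$ and $3/4$, and use
$$\tfrac14+\tfrac34a^4-a^2=-\tfrac14(1-a^2)(3a^2-1)\le-0.4\eta.$$
This bounds $Q(y')-qQ$. Multiplying by $20$ and adding (5), we obtain
$$\|y'\|^2\big(\Psi(y')-\Psi(y)\big)\le\eta\big(-0.1\Gamma-8Q+1.8\sqrt Q\,\|e\|-1.89\|e\|^2\big)\le-\eta\|e\|^2.\tag8$$

It remains to add the repulsion, which has norm at most $\varepsilon\|y\|$ with $\varepsilon=O(h/n)=o(\eta)$. By (1), $\nabla F$ is $2\|L\|$-Lipschitz on embeddings of diameter at most $0.03$. So $\|\nabla F(y')\|\le3\|L_yy\|$. Also $\varepsilon\|L\|=o(1)$, and $\|\nabla Q\|=O(\|y\|)$ between $y'$ and $y^{t+1}$. Hence
$$\Psi(y^{t+1})\le\Psi(y')+O(\varepsilon)\big(1+\|e\|/\|y\|\big).\tag9$$
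The term containing $e$ is at most $\eta\|e\|^2/\|y\|^2+O(\varepsilon^2/\eta)$. Together with (8), this gives $\Psi(y^{t+1})\le\Psi(y)+O(\varepsilon)$.

If instead $R<1/2$, then $F(y')\le F(y)$, $Q(y')\le Q$ and $q\ge0.99$, so $\Psi(y')\le0.53$. The error in (9) is $O(\varepsilon\|L\|)=o(1)$, so $\Psi(y^{t+1})\le0.6$. □

*Proof of Lemma 3.10.* Extend the run by one step, which preserves (E). Let
$$v^t=(y^t-y^{t+1})/\eta,\qquad\chi_t=\|v^t\|^2/\|y^t\|^2.$$
Then $\|v^t-L_ty^t\|=o(\|y^t\|)$. The vector $v^{t+1}$ is obtained from $v^t$ by applying the average of $\nabla\Phi$ along the segment from $y^t$ to $y^{t+1}$. By (1),
$$\|v^{t+1}\|^2\le(1+o(\eta))\|v^t\|^2-1.97\eta\langle v^t,L_tv^t\rangle.\tag{10}$$
If $\chi_t\ge1.14$, Cauchy–Schwarz gives
$$\langle v^t,L_tv^t\rangle\ge\frac{\langle v^t,L_ty^t\rangle^2}{\langle y^t,L_ty^t\rangle}\ge(1-o(1))\frac{\chi_t\|v^t\|^2}{1.05}.$$
With (3), this yields
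$$\chi_{t+1}\le\chi_t\,\frac{1-1.87\eta\chi_t}{1-2.11\eta}\le\chi_t(1-0.01\eta\chi_t).$$
So $1/\chi_t$ increases by at least $0.01\eta$ per step until $\chi_t<1.14$. This takes at most $\lceil100/\eta\rceil$ steps.

By (3) and (10), a step starting below $1.14$ ends below $1.16$. Thus $\chi_t\le1.16$ from then on, and $\sqrt{1.16}<1.08$. □

### 3.2 Proofs of Lemmas 3.4 and 3.5

Let $\bar L$ be the Laplacian with weights $(2+\theta_{\pi(i)}s_j+\theta_{\pi(j)}s_i)/(n-1)$. Then $\|L-\bar L\|=O(\gamma\theta_1)$. On centered vectors, $\bar L$ has eigenvalue $\lambda$ on $s$, and eigenvalue $\beta_\ell$ on zero-sum vectors supported on $\mathcal C_\ell$, where
$$(\lambda,\beta_1,\beta_2)=\frac n{n-1}\Big(2-\theta_1+\theta_2,\ \ 2+\frac{\theta_1+\theta_2}2,\ \ 2-\frac{\theta_1+\theta_2}2\Big).$$
Thus $\|L\|\le4$, and $\lambda$ is the smallest of the three exactly when $\theta_1>3\theta_2$.

In both lemmas $\theta_1-\theta_2\le1$. So every entry of $I-\eta L_t$ in a column from $\mathcal C_1$ is at least $0.98\eta/n$. Any two rows therefore share mass $0.49\eta$, and
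$$\rho_t\le(1+o(1))\,0.02\sqrt2\,e^{-0.49\eta t},\qquad\sum_t\eta\rho_t^2\le0.001.\tag{11}$$

*Proof of Lemma 3.4.* Here $\eta=1/400$, and (E) holds. Let $m=1-\eta\lambda$, and let $T=3t_1$ with $t_1=\lceil C\log n\rceil$ for a large constant $C$. With $\mu_\ell^t$ denoting the centroids, put
$$A_t=m^{-t}\max_i\|y_i^t-\mu^t_{\pi(i)}\|,\qquad B_t=m^{-t}\|\mu_1^t-\mu_2^t\|.$$
Each row of $y^{t+1}$ is within $O(\rho_t^2+\gamma)\rho_t$ of the same row of $(I-\eta\bar L)y^t$. Hence, for a constant $g>0$ and some $\varepsilon_t=O(\rho_t^2+\gamma)$,
$$A_{t+1}\le(1-g)A_t+\varepsilon_t(A_t+B_t),\qquad|B_{t+1}-B_t|\le\varepsilon_t(A_t+B_t).\tag{12}$$
By (11), $\sum_{t<T}\varepsilon_t=O(1)$ and $\sum_{t_1\le t<T}\varepsilon_t=o(1)$. In particular $A_t+B_t=O(1)$.

We claim that $B_{2t_1}\ge n^{-3/2}$ with high probability. Let $u\in\mathbb R^{n\times2}$ have columns $\hat s$ and $0$. View $f=m^{-2t_1}\langle u,y^{2t_1}\rangle$ as a function of the initialization. By (1) and (11),
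$$\sum_{t<T}\|\nabla\Phi(y^t)-(I-\eta\bar L)\|\le12\sum_t\eta\rho_t^2+o(1)\le0.02.$$
These matrices preserve centered embeddings, on which $I-\eta\bar L$ has norm $m\ge0.99$. So the derivative of $f$ in direction $u$ is everywhere at least $1-(e^{0.02/0.99}-1)>1/2$.

It follows that $\{|f|\le1/n\}$ meets each line parallel to $u$ in length at most $4/n$. The projection of the initialization cube along $u$ has $\|u\|_1/0.02=50\sqrt n$ times the volume of the cube. Therefore $\Pr[|f|\le1/n]=O(n^{-1/2})$. Since $|f|\le\sqrt n\,B_{2t_1}$, the claim follows.

If $A_t\ge B_t$ throughout $[t_1,2t_1]$, then (12) gives $B_{2t_1}=O((1-g/2)^{t_1})<n^{-2}$, contrary to the claim. So $B_{t_*}>A_{t_*}$ at some time $t_*$ in this interval. Iterating (12) from $t_*$ gives $B_T=(1+o(1))B_{t_*}$ and $A_T=o(B_{t_*})$. Hence $y^T$ is a full visualization. □

*Proof of Lemma 3.5.* Now $\beta_2<\lambda<\beta_1$, with gaps $\Omega(\theta_1)$, while $\|L-\bar L\|=o(\theta_1)$. Thus $L$ has a unit eigenvector $u=\hat s+o(1)$ with eigenvalue near $\lambda$. Let $\Pi$ project onto its $n/2-1$ eigenvectors with eigenvalue near $\beta_2$, and put
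$$\varphi_t=\frac{\|\Pi y^t\|}{\|y^t\|},\qquad\psi_t=\frac{\|u^\top y^t\|}{\|\Pi y^t\|}.$$
Applying $I-\eta L$ cannot decrease the first ratio or increase the second. The true step differs from this by at most $\varepsilon_t\|y^t\|$, where $\varepsilon_t=4\eta\rho_t^2+O(h/n)$ and $\sum_t\varepsilon_t\le0.005$.

Therefore $\varphi_{t+1}\ge\varphi_t-3\varepsilon_t$. By Lemma 2.1(b), $\varphi_t\ge1/2$ for all $t$. This in turn gives $\psi_{t+1}\le\psi_t+O(\varepsilon_t)$.

For $\eta t\le\sqrt{\log n}$ we have $\|y^t\|\ge n^{1/2-o(1)}$ by (3), so $\psi_t=o(1)$ by Lemma 2.1(c). The later $\varepsilon_t$ sum to $o(1)$ by (11). Thus $\|\hat s^\top y^t\|=o(\|y^t\|)$ uniformly in $t\le T$, and Lemma 3.7 excludes a full visualization. □

## 4 Almost Full Visualization via Hubs

Theorem 3.1 shows that no perplexity gives a full visualization of two concentric Gaussians. We now show that one can come very close, for any fixed number of components.

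**Theorem 4.1.** *Fix $1=r_1<\dots<r_k$. Let $\mathcal C_\ell$ consist of $\Theta(n)$ independent samples from $\mathcal N(0,r_\ell I)$. Use the perplexity rule with $N=n^\nu$ for a fixed $\nu\in(5/6,1)$, or the nearest-neighbor rule with $\kappa=0.4\sqrt{d\log n}$.*

*There is a constant $c>0$ with the following property. If*
$$\alpha\ge n^c,\qquad\alpha h\max_i\sum_jp_{ij}\le0.01,\qquad n^{c/4}\le\eta T\le n^{c/2},$$
*then with high probability $y^T$ is a $(1-d^{-\Omega(1)})$-visualization.*

These parameters satisfy (E), because $hT/n=2\eta T/\alpha\le2n^{-c/2}$.

To see why the theorem holds, note that $x_i$ prefers neighbors $x_j$ for which $2\langle x_i,x_j\rangle-\|x_j\|^2$ is large. The larger $\|x_i\|$ is, the more the direction of $x_j$ matters relative to its norm. Each cluster therefore sends almost all its affinity to its own thin shell of hubs in $\mathcal C_1$. Reassigning these few hubs to the clusters that use them exposes a sparse cut. We prove the theorem in Appendix B.

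## 5 Conclusion

For Gaussians of unequal variance, the threshold for full visualization depends on the bandwidth rule, and perplexity calibration has the largest threshold of the three. For concentric Gaussians, perplexity calibration can nevertheless place almost every point correctly, by a mechanism that needs no neighbors within the outer clusters.

We have not treated the boundary $\delta=\delta^*(r)$, bounded exaggeration, or the phase after exaggeration ends. It would also be interesting to extend Theorem 4.1 to constant perplexity.

# Appendix

## A Proofs for Section 3

*Proof of Lemma 3.3.* By Gaussian concentration, with high probability $\|x_i-x_j\|^2/d=D_{\pi(i)\pi(j)}+O(\gamma)$ for all $i\ne j$, where
$$D_{11}=2,\qquad D_{12}=D_{21}=1+r+\delta,\qquad D_{22}=2r.$$
We use only this event. Put $\Delta_1=r-1+\delta$, $\Delta_2=r-1-\delta$ and $\kappa_i=d/2\tau_i^2$. Then
$$p_{j|i}\propto\exp\big(\kappa_i(\Delta_{\pi(i)}s_j/2+O(\gamma))\big).\tag{13}$$
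For bounded $\kappa_i$, normalizing gives
$$(n-1)p_{j|i}=1+s_j\tanh(\kappa_i\Delta_{\pi(i)}/2)+O(\kappa_i\gamma).\tag{14}$$

Consider first the perplexity rule, for which $|\Delta_1|,|\Delta_2|=\Theta(1)$. The derivative of the entropy of $p_{\cdot|i}$ in $\kappa_i$ is $-\kappa_i$ times the variance of $\|x_i-x_j\|^2/d$ under $p_{\cdot|i}$. By (14), for bounded $\kappa_i$ the entropy is
$$\log(n-1)-(1+O(\gamma))\,\zeta(\kappa_i|\Delta_{\pi(i)}|/2),\qquad\zeta(x)=\int_0^xu\operatorname{sech}^2u\,du.$$
The function $\zeta$ increases from $0$ to $\log2$, and $x\zeta'(x)/\zeta(x)$ is bounded away from zero on bounded intervals. So if $\liminf N/n>1/2$, then
$$\kappa_i|\Delta_{\pi(i)}|/2=(1+O(\gamma))\,\zeta^{-1}\big(\log\tfrac{n-1}N\big).$$
If $\limsup N/n\le1/2$, monotonicity of the entropy gives $\min_i\kappa_i\to\infty$.

For the nearest-neighbor rule, $\kappa_i=(1+O(\gamma))\kappa/\min_\ell D_{\pi(i)\ell}$. For the uniform rule, $\kappa_i=\kappa$.

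Thus, along a subsequence, either $\min_i\kappa_i\to\infty$, or the affinities are biased with $\theta_\ell=\tanh a_\ell$ for bounded $a_1,a_2$. In the second case the ratio $\Lambda=a_2/a_1\in[-1,1]$ does not depend on $\kappa$ or $N$. For the nearest-neighbor, uniform and perplexity rules it is, respectively,
$$\frac{2\Delta_2}{\Delta_1\min\{D_{12},D_{22}\}},\qquad\frac{\Delta_2}{\Delta_1},\qquad\operatorname{sign}\Delta_2.$$
In each case $\Lambda<1/3$ for $\delta>\delta^*(r)$, and $\Lambda>1/3$ for $\delta<\delta^*(r)$. For example, under the first rule with $\delta<r-1$, the inequality $\Lambda<1/3$ reads $6(r-1-\delta)<(r+\delta)^2-1$. This is $(r+\delta+3)^2>4(3r+1)$.

In case (a), $\Lambda\le1/3-\Omega(1)$. Take $\kappa$, or $1-N/n$, to be a sufficiently small positive constant. Then $\theta_1\le1/2$ and $\theta_1-3\theta_2=\Omega(1)$.

In case (b), $\Delta_1\ge\Delta_2\ge c$, because $\delta^*(r)\le r-1$. If $\min_i\kappa_i\to\infty$, the affinities are one-sided by (13). Otherwise, concavity of $\tanh$ gives $\theta_2\ge\Lambda\theta_1\ge(1/3+\Omega(1))\theta_1$. □

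## B Proofs for Section 4

Theorem 4.1 follows from the next two lemmas.

**Lemma B.1.** *In the setting of Theorem 4.1, there is $c>0$ such that the following hold with high probability.*

*(i) There is a partition $S_1,\dots,S_k$ of $[n]$ with $|S_\ell\triangle\mathcal C_\ell|\le n^{1-c}$ for all $\ell$, and with total weight $W$ at most $n^{1-c}$ between different parts.*

*(ii) For some $g=n^{-o(1)}\le1$ and all $f\in\mathbb R^n$, we have $\langle f,Lf\rangle\ge g\sum_i(f_i-\bar f_{\pi(i)})^2$, where $\bar f_\ell$ is the mean of $f$ on $\mathcal C_\ell$.*

**Lemma B.2.** *If (i) and (ii) hold, then with the parameters of Theorem 4.1, $y^T$ is a $(1-n^{-\Omega(1)})$-visualization with high probability.*

### B.1 Proof of Lemma B.1

For $j\in\mathcal C_1$ and $i\ne j$, define
$$G_j=\frac{d-\|x_j\|^2}{\sqrt{2d\log n}},\qquad A_{ij}=\sqrt{\frac d{\log n}}\,\frac{\langle x_i,x_j\rangle}{\|x_i\|\|x_j\|}.$$
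With high probability all these are $O(1)$, and all pairwise cosines in the data are $O(\gamma)$.

Condition on two points $x_i,x_{i'}$ with cosine $O(\gamma)$, and let $\Xi=(G_j,A_{ij},A_{i'j})$. The norm and direction of $x_j$ are independent. The moment generating functions of a chi-square variable and of a coordinate on the sphere give $\mathbb E\,n^{\langle u,\Xi\rangle}=n^{\|u\|^2/2+o(1)}$ for each fixed $u\in\mathbb R^3$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), this implies
$$\Pr[\Xi\in K]=n^{-\min_{u\in K}\|u\|^2/2+o(1)}\tag{15}$$
for each closed convex $K$ with nonempty interior. The neighbor counts below are conditionally binomial. Chernoff bounds therefore make their estimates hold for all points, or all pairs, at once.

**The affinities.** Fix $\ell$, and put $b=\sqrt{2r_\ell}$ and $\sigma=\sqrt{1+b^2}$. For $i\in\mathcal C_\ell$ we have $p_{j|i}\propto n^{u_iX_{ij}}$, where
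$$u_i=\frac{\sqrt{2d/\log n}}{2\tau_i^2},\qquad X_{ij}=\frac{d-\|x_j\|^2+2\langle x_i,x_j\rangle}{\sqrt{2d\log n}}.$$
Uniformly, $X_{ij}=G_j+bA_{ij}+o(1)$ for $j\in\mathcal C_1$, and $X_{ij}\to-\infty$ for $j\notin\mathcal C_1$.

By (15), for every $i$ the number of $j$ with $X_{ij}\ge a\sigma$ is $n^{1-a^2/2+o(1)}$ if $0\le a<\sqrt2$. It is at most $n^{o(1)}$ if $a\ge\sqrt2$, and it is zero if $a>2$. For $0<u\sigma<2-\sqrt2$ we have $2u\sigma<1+u^2\sigma^2/2$. Summing over a fine grid of values of $a$ then gives, uniformly in $i$,
$$\phi_i(u):=\log_n\sum_{j\ne i}n^{uX_{ij}}\longrightarrow1+u^2\sigma^2/2.$$

The functions $\phi_i$ are convex, so their derivatives converge too. The entropy at parameter $u$, divided by $\log n$, equals $\phi_i(u)-u\phi_i'(u)$. It decreases in $u$ and tends to $1-u^2\sigma^2/2$. Hence $u_i=\bar u_\ell+o(1)$, where
$$\bar u_\ell=\sqrt{\frac{2(1-\nu)}{1+2r_\ell}}\quad\text{(perplexity)},\qquad\bar u_\ell=\frac{0.4\sqrt2}{1+r_\ell}\quad\text{(nearest-neighbor)}.$$
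The second formula follows directly from distance concentration.

In both cases the $\bar u_\ell$ are distinct, and $\vartheta:=\bar u_\ell^2\sigma^2<1/3<(2-\sqrt2)^2$. Writing $u=\bar u_\ell$, we conclude that
$$p_{j|i}=n^{u(G_j+bA_{ij})-1-\vartheta/2+o(1)}\qquad(i\in\mathcal C_\ell,\ j\in\mathcal C_1),\tag{16}$$
and that $p_{j|i}\le n^{-2}$ for $j\notin\mathcal C_1$.

**Proof of (i).** Choose $\omega>0$ so that the intervals $[\bar u_\ell-\omega,\bar u_\ell+\omega]$ are disjoint and lie in $(0,\infty)$. The hubs of cluster $\ell$ are
$$\mathcal H_\ell=\{j\in\mathcal C_1:|G_j-\bar u_\ell|\le\omega\}.$$
By (15), $|\mathcal H_\ell|\le n^{1-\Omega(1)}$. Set $S_\ell=\mathcal C_\ell\cup\mathcal H_\ell$ for $\ell\ge2$, and let $S_1$ be the rest. Then $\mathcal H_\ell\subseteq S_\ell$ for every $\ell$.

We have
$$\mathbb E\big[n^{uG_j}\mathbf 1\{|G_j-u|>\omega\}\big]\le\sum_\pm n^{\mp\omega(u\pm\omega)}\,\mathbb E\,n^{(u\pm\omega)G_j}=n^{u^2/2-\omega^2/2+o(1)}.$$
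Also $A_{ij}$ is independent of $G_j$, and $\mathbb E\,n^{ubA_{ij}}=n^{u^2b^2/2+o(1)}$. Markov's inequality and (16) give, with high probability,
$$\sum_{i\in\mathcal C_\ell}\sum_{j\notin\mathcal H_\ell}p_{j|i}\le n^{1-\omega^2/2+o(1)}.$$
The row $p_{\cdot|i}$ of each reassigned hub adds at most $1$ to the cut. This proves (i) for small $c$.

**Proof of (ii).** Say that $i\in\mathcal C_\ell$ *links to* $j\in\mathcal C_1\setminus\{i\}$ if $G_j\ge u$ and $A_{ij}\ge ub$. By (15) and (16), with high probability:

- every link has $p_{j|i}\ge n^{\vartheta/2-1-o(1)}$;
- any two points of $\mathcal C_\ell$ link to at least $K=n^{1-u^2/2-u^2b^2-o(1)}$ common points (the exponent exceeds $1-\vartheta>0$);
- every $j$ receives at most $K'=n^{1-u^2b^2/2+o(1)}$ links.

Average $(f_i-f_{i'})^2\le2(f_i-f_j)^2+2(f_{i'}-f_j)^2$ over the common points $j$, and sum over pairs. Since $K'/K=n^{\vartheta/2+o(1)}$,
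$$\sum_{i,i'\in\mathcal C_\ell}(f_i-f_{i'})^2\le\frac{4K'}K\sum_{i\text{ links to }j}(f_i-f_j)^2\le n^{1+o(1)}\langle f,Lf\rangle.$$
The left side equals $2|\mathcal C_\ell|\sum_{i\in\mathcal C_\ell}(f_i-\bar f_\ell)^2$. Summing over $\ell$ proves (ii). □

### B.2 Proof of Lemma B.2

Let $\Pi$ project onto the vectors that are constant on each $S_\ell$. By (i), $\langle u,Lu\rangle\le\lambda\|u\|^2$ on its range, where $\lambda=O(n^{-c})$. If $\Pi f=0$, then (i) also gives $|\sum_{i\in\mathcal C_\ell}f_i|\le n^{(1-c)/2}\|f\|$. So (ii) and (1) imply $\langle f,L_tf\rangle\ge\frac g2\|f\|^2$ for such $f$.

For any symmetric $0\preceq M\preceq I$, convexity of the square in an eigenbasis gives
$$\|Mf-u\|^2\le\langle f-u,M(f-u)\rangle+\langle u,(I-M)u\rangle.\tag{17}$$

**The parts shrink.** Let $E_t=\mathbb E\|y^t-\Pi y^t\|^2$. Apply (17) with $M=I-\eta L_t$, $f=y^t$ and $u=\Pi y^t$. The repulsion adds $O(\eta/\alpha)\|y^t\|^2$ to the squared distance from the range of $\Pi$. Since $\mathbb E\|\Pi y^t\|^2=O(1)$ by Lemma 2.1(a), and $1/\alpha\le n^{-c}=o(g)$, we get
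$$E_{t+1}\le(1-\eta g/4)E_t+O(\eta n^{-c}).$$
As $\eta T\ge n^{c/4}$, it follows that $E_T\le n^{-c+o(1)}$. By Markov's inequality, with high probability all but $n^{1-c/3}$ points end within $n^{-1/2-c/4}$ of the centroid of their part.

**The centroids stay apart.** Let $u$ be a unit embedding in the range of $\Pi$. Let $J$ be the Jacobian of the map $y^0\mapsto y^T$. By (17), each factor $I-\eta H_{y^t}$ increases the squared distance of a vector from $u$ by at most $\eta\lambda$. Hence
$$\|J^\top u-u\|\le\sqrt{\eta T\lambda}+O(hT/n)=O(n^{-c/4}).$$
This bounds the gradient of the odd function $\langle u,y^T-y^0\rangle$. By the Poincaré inequality, the centroid of each $S_\ell$ moves by $O(n^{-1/2-c/4})$ in root mean square.

By the central limit theorem, with high probability the initial centroids are at pairwise distance at least $n^{-1/2}/\log n$. So with high probability the final centroids are at pairwise distance at least $n^{-1/2}/(2\log n)$.

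Let $\mathcal P_{\rm err}$ be the set of exceptional points from the shrinking step, and let $\mathcal P_\ell=S_\ell\setminus\mathcal P_{\rm err}$. These sets satisfy Definition 1.1 with $\epsilon=O(n^{-c/3})$. □
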